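\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{Diversity and generalization in portfolio-based algorithm selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm selector is commonly trained by fitting one performance model per member of a portfolio and choosing, on each instance, the member with the best prediction. Balcan, Sandholm, and Vitercik proved generalization bounds for selectors that grow as the square root of the portfolio size $\kappa$, showed that this growth is unavoidable in the worst case, and asked how the diversity of the portfolio changes the picture. We show that for a broad class of training procedures, diversity makes the dependence on $\kappa$ polylogarithmic. Call a portfolio $\Delta$-diverse if the effects of a random training instance on the predictions for any two members differ by at least $\Delta$ in normalized mean square. Suppose that the portfolio is chosen independently of the $N$ training instances, and that the predictions are additive in those instances up to a polylogarithmic remainder, with $\nu$ degrees of freedom. We prove that the expected absolute difference between the selector's training performance and its expected performance is $\tilde O(\Delta^{-1}\sqrt{\nu/N})$. No margin condition is needed, and the performance models may be misspecified. The bound applies to least squares (with bounded leverage and residuals, and $N\ge\nu^2$) and to large subsampled forests with any splitting rule. We prove that it is tight up to logarithmic factors when $\Delta\ge\sqrt{\nu/N}$, and that it cannot follow from uniform convergence over the class of selectors.
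\end{abstract}

\section{Introduction}

No single parameter setting of a solver is best on every input. Practitioners therefore keep a \emph{portfolio} of settings and train an \emph{algorithm selector} that picks one of them from the features of the input. A standard recipe is to regress each member's performance on the features, using a linear model~\cite{Xu08} or a regression forest~\cite{Hutter14}, and to run the member whose prediction is best.

Balcan, Sandholm, and Vitercik~\cite{BSV21} initiated the study of the \emph{generalization error} of such systems: the selector's average performance on its $N$ training instances minus its expected performance. For $\kappa$ parameter settings and linear models with $m$ features, their bound is $\tilde O(\sqrt{\kappa m/N})$. They also proved that growth with $\sqrt\kappa$ is necessary in the worst case, and concluded that a large portfolio comes at the price of overfitting. Real portfolios are built to be diverse, and their paper closes by asking what effect this has on generalization.

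Uniform convergence suggests that diversity can only hurt, since a set of dissimilar algorithms is harder to cover than a set of similar ones. We show that for selectors trained by regression, the opposite is true. A training instance has only a small effect on the predictions at its own feature vector, so it changes the selection there only if the leading predictions are nearly tied. In a diverse portfolio, the sampling noise of the other training instances pulls the leaders apart, and it does so at a rate that hardly depends on the number of competitors.

Our main theorem (Theorem~\ref{thm:main}) makes this quantitative for any training procedure whose predictions are close to a sum of contributions from the individual training instances. If the procedure has $\nu$ degrees of freedom, the remainder is polylogarithmic, and the portfolio is $\Delta$-diverse (Definitions~\ref{def:lin} and~\ref{def:div}), then the expected absolute generalization error is
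\[
\tilde O\left(\frac1\Delta\sqrt{\frac\nu N}\right),
\]
where $\kappa$ appears only inside logarithms. For least squares with $m$ features, leverage $O(m)$, and bounded residuals, we obtain $\tilde O(\Delta^{-1}(\sqrt{m/N}+m^{3/2}/N))$. Here diversity means that no two members have nearly the same regression residuals, in the sense of Equation~\eqref{eq:sandwich}. For constant $\Delta$, this improves the dependence on $\kappa$ exponentially. For forests of at least $(N/s)^2$ trees, each grown on $s$ instances, we obtain $\tilde O(\Delta^{-1}\sqrt{s/N})$, whatever the depth of the trees and the splitting rule. In that case diversity is a joint property of the portfolio and the tree learner.

Two lower bounds show that both diversity and the training procedure matter. First, least squares can have generalization error $\Omega(\Delta^{-1}\sqrt{m/N})$ for every $\Delta$ between $\sqrt{m/N}$ and a small constant, and every $m$ between order $\log N$ and order $N/\log N$ (Theorem~\ref{thm:lb}). So the dependence on diversity is tight, and near-duplicates can cause constant error. Second, maximizing training performance over linear selectors can have error $\Omega(\sqrt{\kappa m/N})$ even if $\Delta=1/2$ (Theorem~\ref{thm:erm}). Finally, for a real parameter whose discontinuities are dispersed in a two-sided sense, we show that our bound for least squares holds for \emph{every} fixed portfolio, including a very fine grid (Theorem~\ref{thm:procedure}).

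Our setting is narrower than that of Balcan et al.\ in two ways. The portfolio must be independent of the sample used to train the selector, as it is in their experiments. Also, we bound the expected absolute error, so a guarantee with confidence $1-\delta$ costs a factor $1/\delta$.

\paragraph{Additional related research.}
Gupta and Roughgarden~\cite{GR17} bound the prediction error of performance models. Dinitz et al.~\cite{Dinitz22} bound the pseudo-dimension of portfolios of predictions, with a bound that grows linearly in $\kappa$. Our analysis is instead based on stability. The classical results for discontinuous decision rules~\cite{RW78,BE02} bound the absolute error by the square root of a stability parameter, which would give the rate $N^{-1/4}$ here. Feldman and Vondr\'ak~\cite{FV18} removed this square root for uniformly stable rules, but a hard argmax is not uniformly stable. Our Lemma~\ref{lem:rel} is a normalized version of their second-moment argument. We apply it to softmax selectors at many temperatures. The stability of a softmax is the familiar property of the exponential mechanism~\cite{MT07}. Soloff, Barber, and Willett~\cite{SBW24} stabilize bagged classifiers by replacing the argmax with a set-valued rule, whereas we analyze the argmax itself.

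That independent random perturbations break ties underlies the isolation lemma~\cite{MVV87} and follow-the-perturbed-leader~\cite{KV05}. In our problem no noise is added, and the sampling noise of different members may be strongly dependent. Caponnetto and Rakhlin~\cite{CR06} showed that sampling noise asymptotically forces the near-minimizers of empirical risk to be close together in a Donsker class. The closest result to our Lemma~\ref{lem:iso} is that of Belloni, Fang, and Shen~\cite{BFS24}, who prove anti-concentration for a difference of Gaussian maxima under a pairwise correlation condition (see also~\cite{Clusters}). They pass to sums of independent vectors by Gaussian approximation, with an error of order $N^{-1/4}$. Lemma~\ref{lem:iso} treats such sums directly, at the scale of a single summand. Our application to forests relies on a theorem of Ritzwoller and Syrgkanis~\cite{RS26}.

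\section{Problem formulation and road map}\label{sec:formulation}

\paragraph{Notation.}
We follow Balcan et al.~\cite{BSV21}. Instances $z\in\cZ$ come from an unknown distribution $\cD$, and $u_\rho(z)\in[0,1]$ is the performance of parameter setting $\rho$ on $z$. Larger values are better. If the solver is randomized, its seed is part of $z$. An instance has a feature vector $\phi(z)\in\R^m$, and we abbreviate $\phi(z),\phi(z'),\phi(z_j)$ by $x,x',x_j$. We assume that all functions are measurable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\paragraph{Problem formulation.}
Fix a portfolio $\cP$ of $\kappa$ parameter settings. It may have been learned from separate data. We study selectors trained as follows.
\begin{enumerate}
\item Sample $\cS=(z_1,\dots,z_N)\sim\cD^N$, where $N\ge3$.
\item For each $\rho\in\cP$, use $\cS$ to fit a predictor $h_\rho(x)$ of $u_\rho(z)$.
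\item Return a selector with $\hat f(z)\in\argmax_{\rho\in\cP}h_\rho(x)$, breaking ties in a fixed order.
\end{enumerate}
In the \emph{least-squares selector}, $h_\rho(x)=\hat w_\rho\cdot x$, where $\hat w_\rho$ minimizes $\sum_j(w\cdot x_j-u_\rho(z_j))^2$. The generalization error is
\[
\gen(\hat f)=\frac1N\sum_{j=1}^N u_{\hat f(z_j)}(z_j)-\E_{z\sim\cD}\left[u_{\hat f(z)}(z)\right].
\]
We bound $\E|\gen(\hat f)|$, where the expectation is over $\cS$ and any randomness used in training. We write $\Lambda=\ln(\kappa N)$, and $\tilde O$ hides powers of $\Lambda$.

\paragraph{Road map.}
Section~\ref{sec:sample} gives the general upper bound and the two lower bounds. Section~\ref{sec:applications} applies the upper bound to three kinds of performance models. Section~\ref{sec:procedure} compares the learned selector with the best portfolio of a given size.

\section{Sample complexity bounds}\label{sec:sample}

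Many regression methods have a first-order expansion: the prediction is a deterministic term, plus one contribution from each training instance, plus a small remainder. We scale the predictions so that each contribution is at most $1$.

\begin{definition}[Linearizable selector]\label{def:lin}
An \emph{additive score with $\nu\ge1$ degrees of freedom} is a function
\[
Q_\cT(x,\rho)=a_\rho(x)+\sum_{z'\in\cT}\psi_\rho(x,z')
\]
of a finite multiset $\cT$ of instances, where for all $x$ and $\rho$,
\[
|\psi_\rho(x,\cdot)|\le1,\qquad \E_{z'\sim\cD}[\psi_\rho(x,z')]=0,\qquad \E_{z'\sim\cD}[\psi_\rho(x,z')^2]\le\frac1\nu .
\]
The functions $a$ and $\psi$ may depend on $\cD$ and $N$. The set of \emph{$\gamma$-leaders} is
\[
\cN_\gamma(x,\cT)=\Big\{\rho\in\cP: Q_\cT(x,\rho)\ge\max_{\rho'\in\cP}Q_\cT(x,\rho')-\gamma\Big\}.
\]
For $\gamma\ge1$, a learned selector $\hat f$ is \emph{$(\nu,\gamma)$-linearizable} by this score if $\Pr[\hat f(z)\notin\cN_\gamma(x,\cS)]\le N^{-1/2}$, both when $z\sim\cD$ is a fresh instance and when $z=z_j$ for any fixed $j$.
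\end{definition}

The score is only used in the analysis. We assume nothing about the offsets $a_\rho(x)$, so the models may be inaccurate and their large-sample limits may be exactly tied.

\begin{definition}[Diversity]\label{def:div}
Given an additive score, the \emph{separation} of $\rho$ and $\rho'$ at $x$ is
\[
d_x(\rho,\rho')=\nu\E_{z'\sim\cD}\left[(\psi_\rho(x,z')-\psi_{\rho'}(x,z'))^2\right]\in[0,4].
\]
For $\Delta\in(0,1]$, the portfolio is \emph{$\Delta$-diverse} if $d_x(\rho,\rho')\ge\Delta$ for almost every $x$ and all distinct $\rho,\rho'\in\cP$. It is \emph{weakly $\Delta$-diverse} if for almost every $x$, all $\rho\in\cP$, and all $v\ge0$,
\begin{equation}\label{eq:weak}
\E\left[\max_{\rho'\in\cP:\ d_x(\rho,\rho')\le v}|u_\rho(z)-u_{\rho'}(z)|\ \middle|\ \phi(z)=x\right]\le\frac v\Delta .
\end{equation}
\end{definition}

A $\Delta$-diverse portfolio is weakly $\Delta$-diverse, since the left side of Equation~\eqref{eq:weak} is $0$ for $v<\Delta$ and is never more than $1$. Weak diversity allows members that look alike to the model, provided that they also perform alike on the instance at hand. Section~\ref{sec:applications} translates these conditions into familiar terms. All proofs for this section are in Appendix~\ref{app:sample}.

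\begin{theorem}\label{thm:main}
Suppose that $\hat f$ is $(\nu,\gamma)$-linearizable and that $\cP$ is weakly $\Delta$-diverse with respect to the same score. Then
\[
\E|\gen(\hat f)|\le C\,\frac{(\gamma+\Lambda^2)\Lambda^{3/2}}{\Delta}\sqrt{\frac\nu N}.
\]
\end{theorem}

The proof rests on two lemmas. The first says that a sum of independent vectors rarely has two well-separated leaders. The coordinates may depend on each other arbitrarily.

\begin{lemma}\label{lem:iso}
Let $X_1,\dots,X_N$ be independent mean-zero random vectors in $[-1,1]^\cP$, let $X=\sum_jX_j$, and let $a\in\R^\cP$. Put $R=\E[\max_\rho X(\rho)]$ and $\sigma^2(\rho,\rho')=\Var(X(\rho)-X(\rho'))$. Let $\rho^*$ be the first maximizer of $a+X$. For all $\gamma\ge1$ and $V>0$,
\[
\Pr\left[\exists\rho:\ (a+X)(\rho)\ge(a+X)(\rho^*)-\gamma\ \text{ and }\ \sigma^2(\rho,\rho^*)\ge V\right]\le\frac{64\gamma(R+\gamma)}V .
\]
\end{lemma}

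The second is a stability bound that improves when the function in question is small on average. It does not require the function to be small with high probability.

\begin{lemma}\label{lem:rel}
Let $\ell(\cT,z)\in[0,1]$ be a function of a finite multiset and an instance. Suppose that for some $\eta\in(0,3]$, adding any one instance to $\cT$ multiplies $\ell(\cT,z)$ by a factor in $[e^{-\eta},e^\eta]$. Let $L(\cT)=\E_{z\sim\cD}[\ell(\cT,z)]$ and $\bar L=\E[L(\cS)]$. Then
\[
\E\left|\frac1N\sum_{j=1}^N\ell(\cS,z_j)-L(\cS)\right|\le C\left(\eta\bar L+\sqrt{\bar L/N}\right).
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
To prove Lemma~\ref{lem:iso}, we redraw a small random fraction of the summands. This leaves the expected maximum unchanged. Whenever two separated coordinates are nearly tied, however, the fresh noise raises the maximum on average. That gain must be cancelled by the drift of $X$ toward zero, which is small, so such ties are rare. It follows that for every $\tau\ge1$, the performances of the $\tau$-leaders differ by at most $\tau\epsilon$ in expectation, where $\epsilon=\tilde O(\Delta^{-1}\sqrt{\nu/N})$.

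Next, we interpolate between $\hat f$ and a very stable selector, using softmax selectors at temperatures $\tau=1,2,4,\dots$ up to about $\sqrt N$. Consecutive selectors disagree essentially only on near-ties. The difference between their performances is a difference of two nonnegative functions with $\bar L=\tilde O(\tau\epsilon)$ and $\eta=3/\tau$. The temperature cancels in the product $\eta\bar L$, so by Lemma~\ref{lem:rel} each of the $O(\log N)$ steps contributes $\tilde O(\epsilon)$.
\end{proof}

Since $\Delta$ is a variance, one might hope to replace $1/\Delta$ by $1/\sqrt\Delta$. The next theorem rules this out.

\begin{theorem}\label{thm:lb}
There are constants $c,C>0$ with the following property. Suppose that $C\ln N\le m\le N/(C\ln N)$ and $\sqrt{m/N}\le\Delta\le c$. Then there are a distribution, a feature map into $\R^m$, and a portfolio of at most $N^3$ members such that:
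\begin{enumerate}
\item Every feature vector satisfies $0<x^\top\E[xx^\top]^{-1}x\le2m$,
\item Every conditional mean $\E[u_\rho(z)\mid x]$ is linear in $x$,
\item $\Var(u_\rho(z)-u_{\rho'}(z)\mid x)\ge\Delta$ for all $x$ and all $\rho\ne\rho'$, and
\item The least-squares selector satisfies $\E[\gen(\hat f)]\ge\frac c\Delta\sqrt{m/N}$.
\end{enumerate}
\end{theorem}

By Section~\ref{sec:linear}, the first three properties make this selector $(2m,O(\log N))$-linearizable and the portfolio $\Delta$-diverse. Hence Theorem~\ref{thm:main} is tight up to logarithmic factors. Taking $\Delta=\sqrt{m/N}$ shows that without diversity, no bound of the form $\tilde O(\sqrt{m/N})$ holds for least squares.

\begin{proof}[Proof sketch]
We arrange about $\Delta^{-1/2}$ members along a line, with noise that varies linearly and mean performance that varies quadratically. Sampling noise moves the top of the fitted parabola, but the two members nearest the top stay within $O(\Delta\sqrt{m/N})$ of each other. Each instance also favors either the even or the odd members at random, which moves its own predictions by about $m/N$. The ratio of these two scales is the probability that the selector memorizes this preference.
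\end{proof}

Diversity is of no help if the selector is instead chosen to maximize training performance. Let $\mathcal F_L$ be the class of all selectors $z\mapsto\argmax_\rho w_\rho\cdot x$.

\begin{theorem}\label{thm:erm}
Let $m\ge3$ be odd, let $\kappa\ge6$ be even, and let $N\ge\kappa m$. There are a distribution, a feature map, and a portfolio of size $\kappa$ that satisfy properties 1--3 of Theorem~\ref{thm:lb} with $\Delta=1/2$, and for which any $\hat f\in\mathcal F_L$ of maximum training performance has $\E[\gen(\hat f)]\ge c\sqrt{\kappa m/N}$.
\end{theorem}

On this same problem the least-squares selector, which also lies in $\mathcal F_L$, has error $\tilde O(\sqrt{m/N})$ by Corollary~\ref{cor:linear} below.

\section{Application of theory to algorithm selectors}\label{sec:applications}

We now compute $\nu$, $\gamma$, and the separation for specific performance models. Full proofs of the lemmas are in Appendix~\ref{app:applications}.

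\subsection{Linear performance models}\label{sec:linear}

Assume that $\Sigma=\E[xx^\top]$ is invertible. Let $w_\rho=\Sigma^{-1}\E[xu_\rho(z)]$ be the best linear predictor for $\rho$, and let $r_\rho(z)=u_\rho(z)-w_\rho\cdot x$ be its residual. For $B\ge1$, we call the problem \emph{$(M,B)$-bounded} if
\[
0<x^\top\Sigma^{-1}x\le M\qquad\text{and}\qquad|r_\rho(z)|\le B\qquad\text{for all $z$ and $\rho$.}
\]
The leverage $x^\top\Sigma^{-1}x$ has mean $m$, so $M\ge m$. The model is \emph{well specified} if $\E[r_\rho(z)\mid x]=0$ for all $\rho$, in which case we may take $B=1$. We change coordinates so that $\Sigma=I$, and write $e=x/\|x\|$.

\begin{lemma}\label{lem:linear}
Suppose that the problem is $(M,B)$-bounded and $N\ge CM\Lambda$. Then the least-squares selector is $(M,\gamma)$-linearizable with
\[
\psi_\rho(x,z')=\frac{(e\cdot x')\,r_\rho(z')}{B\sqrt M}\qquad\text{and}\qquad\gamma=C\left(\Lambda+\frac{M\Lambda^{3/2}}{\sqrt N}\right).
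\]
If the model is well specified, then we may take $\gamma=C\Lambda$.
\end{lemma}

\begin{proof}[Proof sketch]
We expand the inverse of the empirical second-moment matrix around $I$. The leading term gives $\psi$. The next term may have a large mean, but this mean is deterministic and can be moved into the offset $a_\rho$. A martingale inequality controls what remains.
\end{proof}

The separation is $d_x(\rho,\rho')=B^{-2}\E[(e\cdot x')^2(r_\rho(z')-r_{\rho'}(z'))^2]$. So the portfolio is $(\Delta/B^2)$-diverse if
\begin{equation}\label{eq:sandwich}
\E\left[(r_\rho(z)-r_{\rho'}(z))^2\,xx^\top\right]\succeq\Delta\Sigma\qquad\text{for all distinct }\rho,\rho'\in\cP .
\end{equation}
Theorem~\ref{thm:main} gives the following bound, which is trivial when $N<CM\Lambda$.

\begin{cor}\label{cor:linear}
If the problem is $(M,B)$-bounded and Equation~\eqref{eq:sandwich} holds with $\Delta\in(0,1]$, then the least-squares selector satisfies
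\begin{equation}\label{eq:linear}
\E|\gen(\hat f)|=\tilde O\left(\frac{B^2}\Delta\left(\sqrt{\frac MN}+\frac{M^{3/2}}N\right)\right).
\end{equation}
The term $M^{3/2}/N$ can be dropped if $N\ge M^2$ or if the model is well specified.
\end{cor}

Equation~\eqref{eq:sandwich} holds whenever $\Var(u_\rho(z)-u_{\rho'}(z)\mid x)\ge\Delta$ for all pairs and all $x$. It can also hold when the features determine performance exactly, because the error of the linear approximation counts toward the residuals.

\subsection{Regression forest performance models}\label{sec:forest}

Let $T_\rho(x;z_1,\dots,z_s)\in[0,1]$ be the prediction for $\rho$ at $x$ of a tree grown on $s$ instances. We put no restriction on the tree learner. It may be randomized, choose its splits using the performance values, and grow a different tree for each $\rho$. A \emph{subsampled forest} averages such trees, each grown on an independent, uniformly random, ordered subset of $s$ training instances. Let $\bar T_\rho$ be the average of $T_\rho$ over its internal randomness and the order of its $s$ inputs.

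\begin{lemma}\label{lem:forest}
Suppose that each forest has at least $(N/s)^2$ trees and $N\ge Cs\Lambda$. Then the resulting selector is $(s,C\Lambda^2)$-linearizable with
\[
\psi_\rho(x,z')=\E[\bar T_\rho(x;z',z_2,\dots,z_s)]-\E[\bar T_\rho(x;z_1,\dots,z_s)],
\]
where the expectations are over independent $z_i\sim\cD$.
\end{lemma}

\begin{cor}\label{cor:forest}
If each forest has at least $(N/s)^2$ trees and the portfolio is weakly $\Delta$-diverse for this $\psi$ and $\nu=s$, then $\E|\gen(\hat f)|\le C\Lambda^{7/2}\Delta^{-1}\sqrt{s/N}$.
\end{cor}

Here $(s/N)\,d_x(\rho,\rho')$ is the variance of the first-order part of $h_\rho(x)-h_{\rho'}(x)$, so $\Delta$ depends on the tree learner as well as on the portfolio. The corollary needs $s\ll N$. It says nothing about forests grown on bootstrap samples of full size.

\subsection{Nearest-neighbor algorithm selectors}\label{sec:nn}

Lemma~\ref{lem:forest} does not use the fact that $T_\rho$ is a tree. Let $T_\rho$ instead return the performance of $\rho$ on whichever of its $s$ instances is nearest to $x$. For this learner, diversity follows from a condition on the portfolio alone.

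\begin{cor}
Suppose that $\|x-x'\|$ has a continuous distribution for each fixed $x$, and that $\Var(u_\rho(z)-u_{\rho'}(z)\mid x)\ge\Delta$ for all $x$ and all $\rho\ne\rho'$. With at least $(N/s)^2$ subsamples, the subsampled nearest-neighbor selector satisfies $\E|\gen(\hat f)|\le C\Lambda^{7/2}\Delta^{-1}\sqrt{s/N}$.
\end{cor}

\begin{proof}
Fix $x$, and let $F(x')$ be the probability that a random feature vector is farther from $x$ than $x'$ is. Then $F(x')$ is uniform on $[0,1]$. Moreover, $\psi_\rho(x,z')$ equals $F(x')^{s-1}u_\rho(z')$ plus a term that depends on $z'$ only through $x'$. Conditioning on $x'$ gives
\[
d_x(\rho,\rho')\ge s\Delta\E[F(x')^{2s-2}]=\frac{s\Delta}{2s-1}\ge\frac\Delta2 .
\]
Now apply Corollary~\ref{cor:forest}.
\end{proof}

\section{Learning procedure with guarantees}\label{sec:procedure}

We return to the setting of Balcan et al., with a single parameter $\rho\in[0,1]$ and piecewise-constant dual functions $u_z^*(\rho)=u_\rho(z)$. Nearby parameter settings are then near-duplicates, so a fine grid is not diverse. It is weakly diverse, however, if the discontinuities are spread out. The following condition is a two-sided, conditional variant of the dispersion condition of Balcan, Dick, and Vitercik~\cite{BDV18}.

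\begin{definition}\label{def:disp}
Let $J\ge1$ and $\Delta\in(0,1]$. The dual functions are \emph{$(J,\Delta)$-dispersed} if for almost every $x$ and all $0\le\rho\le\rho'\le1$:
\begin{enumerate}
\item $\Pr[u_z^*\text{ is not constant on }[\rho,\rho']\mid x]\le J(\rho'-\rho)$, and
\item $\Var(u_\rho(z)-u_{\rho'}(z)\mid x)\ge\Delta\min\{1,J(\rho'-\rho)\}$.
\end{enumerate}
\end{definition}

For example, this holds if, given $x$, the breakpoints form a Poisson process of rate $J$ and, given also the breakpoints, the values on the pieces are independent with variance at least $\Delta$. To compete with all portfolios of size $k$, we can then skip portfolio construction:
\begin{enumerate}
\item Let $\cP=\{0,1/n,\dots,1\}$, where $n=\lceil kJN\rceil$.
\item Sample $\cS\sim\cD^N$ and train the least-squares selector $\hat f$ for $\cP$.
\item Compute its training shortfall $\hat\epsilon=\frac1N\sum_j\big(\max_{\rho\in\cP}u_\rho(z_j)-u_{\hat f(z_j)}(z_j)\big)$.
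\end{enumerate}
If each $u^*_{z_j}$ has at most $t$ pieces, then at most $Nt$ of the regressions are distinct.

\begin{theorem}\label{thm:procedure}
Suppose that the dual functions are $(J,\Delta)$-dispersed and that the problem is $(M,B)$-bounded for all $\rho\in[0,1]$. Then Equation~\eqref{eq:linear} holds for every fixed finite portfolio in $[0,1]$. Moreover, with probability at least $1-\delta$, the procedure above satisfies
\[
\E_{z\sim\cD}\left[u_{\hat f(z)}(z)\right]\ge\sup_{|\cP^*|\le k}\ \E_{z\sim\cD}\left[\max_{\rho\in\cP^*}u_\rho(z)\right]-\hat\epsilon-\tilde O\left(\frac{B^2}{\delta\Delta}\left(\sqrt{\frac MN}+\frac{M^{3/2}}N\right)\right),
\]
where $\tilde O$ hides powers of $\ln(kJN)$.
\end{theorem}

\begin{proof}[Proof sketch]
By the second dispersion condition, settings with small separation are close together in $[0,1]$. By the first, they then rarely differ in performance. This is weak diversity. The first condition also lets us round any portfolio of size $k$ to the grid. The full proof is in Appendix~\ref{app:procedure}.
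\end{proof}

For linear selectors, the corresponding guarantee of Balcan et al.\ has a statistical term of $\tilde O(\sqrt{km/N})$. It needs no distributional assumptions, and it measures the shortfall against a portfolio of size $k$ rather than against the grid.

\section{Conclusions}

We determined, up to logarithmic factors and for $\Delta\ge\sqrt{\nu/N}$, how the worst-case generalization error of a linearizable selector depends on the diversity of a large fixed portfolio. For these selectors, overfitting due to portfolio size comes from members that the performance model can barely tell apart but that perform differently on particular instances. When there are no such members, the size of the portfolio enters only through logarithms. The same is not true of selectors that maximize training performance. It remains open whether the term $M^{3/2}/N$ is needed for misspecified linear models, and which properties of a portfolio alone imply diversity for trees whose splits depend on the performance values.

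\appendix

\section{Sample complexity proofs from Section~\ref{sec:sample}}\label{app:sample}

We use the following standard fact twice. Let $W$ be a sum of independent mean-zero variables bounded by $b$ in absolute value, and suppose that its variance satisfies $\sigma^2\ge b^2$. Then $\E[W^4]\le3\sigma^4+b^2\sigma^2\le4\sigma^4$. H\"older's inequality gives $\sigma^2\le(\E|W|)^{2/3}(\E[W^4])^{1/3}$, and therefore
\begin{equation}\label{eq:fourth}
\E|W|\ge\sigma/2 .
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $p=64\gamma^2/V$. Since $R\ge0$, the claim is trivial if $p>1$. Otherwise, independently for each $j$, let $X_j'$ be a fresh copy of $X_j$ with probability $p$, and let $X_j'=X_j$ with probability $1-p$. Then $X'=\sum_jX_j'$ has the same distribution as $X$. Put $Y_j=X_j'-(1-p)X_j$ and $Y=\sum_jY_j$. Write $\E'$ for expectation conditioned on $X_1,\dots,X_N$. Under this conditioning, the $Y_j$ are independent and have mean zero. Define
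\[
\Gamma={\E}'\Big[\max_\rho(a+X+Y)(\rho)\Big]-\max_\rho(a+X)(\rho).
\]
Jensen's inequality gives $\Gamma\ge0$. Since $a+X+Y=(a+X')+pX$ and the maximum is subadditive,
\begin{equation}\label{eq:gain}
\E[\Gamma]\le pR .
\end{equation}

Fix an outcome of $X_1,\dots,X_N$ in the event of the lemma, and let $\rho$ witness that event. Put $W_j=Y_j(\rho)-Y_j(\rho^*)$ and $W=\sum_jW_j$. Considering only the coordinates $\rho^*$ and $\rho$, we have
\[
\max_{\rho'}(a+X+Y)(\rho')\ge(a+X)(\rho^*)+Y(\rho^*)+(W-\gamma)_+ .
\]
Hence $\Gamma\ge\E'[W_+]-\gamma=\frac12\E'|W|-\gamma$. We have $|W_j|\le4$. With probability $p$, the variable $W_j$ equals a constant plus the difference between coordinates $\rho$ and $\rho^*$ of a fresh copy of $X_j$. Summing the resulting lower bounds on $\E'[W_j^2]$ gives
\[
{\E}'[W^2]\ge p\,\sigma^2(\rho,\rho^*)\ge pV=64\gamma^2 .
\]
By Equation~\eqref{eq:fourth}, $\E'|W|\ge4\gamma$. So $\Gamma\ge\gamma$ on the event of the lemma. By Markov's inequality and Equation~\eqref{eq:gain}, this event has probability at most $pR/\gamma=64\gamma R/V$.
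\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
Adding an instance also multiplies $L$ by a factor in $[e^{-\eta},e^\eta]$. If $L(\emptyset)=0$, then for almost every $z$ we have $\ell(\cT,z)=0$ for all $\cT$, and there is nothing to prove. Otherwise $L$ is always positive, and we define
\[
g(\cT,z)=\frac{\ell(\cT,z)-L(\cT)}{\sqrt{L(\cT)}},\qquad b(\cT,z)=\frac{\ell(\cT,z)+L(\cT)}{\sqrt{L(\cT)}} .
\]
For fixed $\cT$ and $z\sim\cD$, we have $\E[g]=0$ and $\E[b]=2\sqrt{L(\cT)}$. Also $\E[g^2]\le1$, because $\ell^2\le\ell$. Adding an instance multiplies each of $\ell/\sqrt L$ and $\sqrt L$ by a factor in $[e^{-3\eta/2},e^{3\eta/2}]$. Since $\eta\le3$,
\begin{equation}\label{eq:gstable}
|g(\cT+z',z)-g(\cT,z)|\le C\eta\,b(\cT,z).
\end{equation}

Let $\cS_j$ be $\cS$ with $z_j$ removed, and put $H=\frac1N\sum_jg(\cS_j,z_j)$. The quantity inside the absolute value in the lemma equals $\sqrt{L(\cS)}\cdot\frac1N\sum_jg(\cS,z_j)$. By Equation~\eqref{eq:gstable} and the inequality $L(\cS)\le e^3L(\cS_j)$, it differs from $\sqrt{L(\cS)}\,H$ by at most
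\[
\frac{C\eta}N\sum_j\big(\ell(\cS_j,z_j)+L(\cS_j)\big).
\]
The expectation of this expression is $2C\eta\E[L(\cS_1)]=O(\eta\bar L)$.

It remains to bound $\E[H^2]$. The diagonal terms contribute at most $1/N$. For the other terms, let $\cT=(z_3,\dots,z_N)$. Since $g$ has mean zero in its second argument, each of the products
\[
g(\cT,z_1)\,g(\cT+z_1,z_2),\qquad g(\cT+z_2,z_1)\,g(\cT,z_2),\qquad g(\cT,z_1)\,g(\cT,z_2)
\]
has mean zero. Therefore
\begin{align*}
\E[g(\cS_1,z_1)g(\cS_2,z_2)]&=\E\big[\big(g(\cT+z_2,z_1)-g(\cT,z_1)\big)\big(g(\cT+z_1,z_2)-g(\cT,z_2)\big)\big]\\
&\le C\eta^2\E[b(\cT,z_1)b(\cT,z_2)]=4C\eta^2\E[L(\cT)]=O(\eta^2\bar L).
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\E\left|\sqrt{L(\cS)}\,H\right|\le\sqrt{\bar L}\,\sqrt{1/N+O(\eta^2\bar L)}=O\left(\sqrt{\bar L/N}+\eta\bar L\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon_0=\sqrt{\nu\Lambda/N}$, so $\epsilon_0\ge N^{-1/2}$. We may assume that $\epsilon_0\le1$, since otherwise the bound is trivial. Put $\epsilon=C_0\Lambda\epsilon_0/\Delta$ for a sufficiently large constant $C_0$. We prove that $\E|\gen(\hat f)|\le C(\gamma+\Lambda^2)\epsilon$.

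\emph{Step 1: the leaders perform alike.} Define
\[
\osc_\tau(z,\cS)=\max_{\rho,\rho'\in\cN_\tau(x,\cS)}|u_\rho(z)-u_{\rho'}(z)|.
\]
We claim that for every $\tau\ge1$, a fresh instance $z$, and every $j$,
\begin{equation}\label{eq:osc}
\E[\osc_\tau(z,\cS)]\le\tau\epsilon\qquad\text{and}\qquad\E[\osc_\tau(z_j,\cS)]\le5\tau\epsilon .
\end{equation}
The first inequality is trivial if $\tau>1/\epsilon_0$, so suppose that $\tau\le1/\epsilon_0\le\sqrt{N\Lambda/\nu}$. Fix $x$, and apply Lemma~\ref{lem:iso} to $X_j(\rho)=\psi_\rho(x,z_j)$. Here $\sigma^2=(N/\nu)d_x$. The maximal form of Bernstein's inequality~\cite[Chapter~2]{BLM13} gives
\[
R\le\sqrt{2(N/\nu)\ln\kappa}+\tfrac13\ln\kappa\le2\sqrt{N\Lambda/\nu},
\]
where we used $\Lambda\le N/\nu$. Let $r=\max\{d_x(\rho,\rho^*):\rho\in\cN_\tau(x,\cS)\}\in[0,4]$. With $V=Nv/\nu$, the lemma yields $\Pr[r\ge v\mid x]\le192\tau\epsilon_0/v$ for all $v>0$. Integrating over $v$,
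\[
\E[r\mid x]\le\epsilon_0+192\tau\epsilon_0\ln(4/\epsilon_0)\le C\tau\epsilon_0\Lambda .
\]
Both $\rho^*$ and $r$ are functions of $(x,\cS)$, and $z$ is independent of $\cS$. So Equation~\eqref{eq:weak} and the triangle inequality give $\E[\osc_\tau(z,\cS)\mid x,\cS]\le2r/\Delta$. This proves the first inequality.

For the second, let $\cS'$ be $\cS$ with $z_j$ replaced by a fresh instance. Each score changes by at most $2$, so $\cN_\tau(x_j,\cS)\subseteq\cN_{\tau+4}(x_j,\cS')$. Since $z_j$ is independent of $\cS'$, the first inequality applies, and $\tau+4\le5\tau$.

\emph{Step 2: interpolation.} For $\tau\ge1$, let $\pi^\tau_\cT(x,\cdot)$ be the distribution on $\cP$ proportional to $\exp(Q_\cT(x,\cdot)/\tau)$, and let $U^\tau(\cT,z)=\sum_\rho\pi^\tau_\cT(x,\rho)u_\rho(z)$. We use two properties:
\begin{enumerate}
\item[(a)] Adding an instance to $\cT$ multiplies $\pi^\tau_\cT(x,\rho)$ by a factor in $[e^{-2/\tau},e^{2/\tau}]$, because $|\psi|\le1$.
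\item[(b)] The mass of $\pi^\tau_\cT(x,\cdot)$ outside $\cN_{\tau\Lambda}(x,\cT)$ is at most $\kappa e^{-\Lambda}=1/N$.
\end{enumerate}
With $K=\lceil\log_2\sqrt N\rceil$, write
\[
u_{\hat f(z)}(z)=\big(u_{\hat f(z)}(z)-U^1(\cS,z)\big)+\sum_{i=0}^{K-1}\big(U^{2^i}(\cS,z)-U^{2^{i+1}}(\cS,z)\big)+U^{2^K}(\cS,z).
\]
Call the \emph{error} of a term the expected absolute difference between its average over $\cS$ and its mean over $z\sim\cD$. Then $\E|\gen(\hat f)|$ is at most the sum of the errors.

\emph{The first term.} If $\hat f(z)\in\cN_\gamma(x,\cS)$, then by (b) this term is at most $\osc_{\gamma+\Lambda}(z,\cS)+1/N$ in absolute value. We apply this to the training instances and to a fresh instance. By linearizability and Equation~\eqref{eq:osc}, the error is at most $6(\gamma+\Lambda)\epsilon+2/N+2/\sqrt N\le C(\gamma+\Lambda)\epsilon$.

\emph{The middle terms.} Let $\tau=2^i\le\sqrt N$. We have $U^\tau-U^{2\tau}=\ell_+-\ell_-$, where
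\[
\ell_\pm(\cT,z)=\sum_{\rho,\rho'}\pi^\tau_\cT(x,\rho)\,\pi^{2\tau}_\cT(x,\rho')\,\big(u_\rho(z)-u_{\rho'}(z)\big)_\pm\in[0,1]
\]
and the subscripts denote positive and negative parts. By (a), both functions satisfy the hypothesis of Lemma~\ref{lem:rel} with $\eta=3/\tau$. By (b), $\ell_\pm(\cS,z)\le\osc_{2\tau\Lambda}(z,\cS)+2/N$, so Equation~\eqref{eq:osc} gives $\bar L\le4\tau\Lambda\epsilon$. The error of this term is therefore at most
\[
C\left(\Lambda\epsilon+\sqrt{\Lambda\epsilon\,\tau/N}\right)=O(\Lambda\epsilon),
\]
because $\tau/N\le N^{-1/2}\le\epsilon$. There are $K=O(\Lambda)$ such terms.

\emph{The last term.} Lemma~\ref{lem:rel}, with $\eta=2/\sqrt N$ and $\bar L\le1$, bounds its error by $C/\sqrt N\le C\epsilon$.

Summing the three bounds completes the proof.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{Construction.} Let $G=N^2$. Choose $x^{(1)},\dots,x^{(G)}\in\{1\}\times\{\pm1\}^{m-1}$ such that
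\[
x^{(g)}\cdot x^{(h)}\le\frac m2\ \text{ for }g\ne h,\qquad\text{and}\qquad\frac12I\preceq\frac1G\sum_gx^{(g)}x^{(g)\top}\preceq2I .
\]
Independent uniform vectors have both properties with positive probability. The first follows from Hoeffding's inequality and $m\ge C\ln N$. The second follows from the matrix Chernoff bound~\cite{Tropp12} and $G\ge Cm\ln N$.

An instance is $z=(g,\xi,\zeta,\eta_1,\dots,\eta_G)$, where $g$ is uniform on $[G]$ and the other entries are uniform signs, all independent. Its feature vector is $x^{(g)}$. Set
\[
n=\left\lfloor\frac1{12\sqrt\Delta}\right\rfloor\ge2,\qquad\mu=8\sqrt{m/N}\le1,
\]
and let $\theta\in[0,\mu/n]$ be a parameter. The portfolio consists of the pairs $(h,q)\in[G]\times\{-n,\dots,n\}$, so its size is at most $N^3$. We define $u_{h,q}=(v_{h,q}+6)/12$, where
\[
v_{h,q}(z)=\frac{x^{(h)}\cdot x^{(g)}}m+\eta_h+\frac qn(\xi+\theta)-\frac{\mu q^2}{2n^2}+(-1)^q\zeta\,\mathbf 1_{\{h=g\}}\in[-6,6].
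\]
Property 1 holds because $\Sigma\succeq I/2$. Property 2 holds because the first feature is constant. Given $x$, the variance of $v_{h,q}-v_{h',q'}$ is at least $2$ if $h\ne h'$, and at least $1/n^2$ if $q\ne q'$. Since $1/(144n^2)\ge\Delta$, property 3 holds.

We draw $\theta$ uniformly from its interval and prove property 4 on average over $\theta$, which suffices. The least-squares selector is the same for $u$ and $v$ whenever the design has full rank, so we work with $v$. On a fresh instance, any selector based on the features has expected value at most $1+\theta\le1+\mu/2$. By symmetry among the training instances, it remains to bound $\E[v_{\hat f(z_1)}(z_1)]$ from below.

\emph{The selection at $z_1$.} Let $A=\sum_jx_jx_j^\top$. Except with probability $2/N$, we have $\frac N4I\preceq A\preceq4NI$ (by the matrix Chernoff bound and $N\ge Cm\ln N$) and $g_j\ne g_1$ for all $j\ne1$. Condition on values $g_1,\dots,g_N$ with these properties. The least-squares prediction at $x_1$ gives weight $\omega_j=x_1^\top A^{-1}x_j$ to instance $j$, and
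\[
\lambda:=\omega_1=\sum_j\omega_j^2\in\left[\frac m{4N},\frac{4m}N\right].
\]
Least squares reproduces linear functions exactly. Hence the prediction for $(h,q)$ at $x_1$ is
\[
\frac{x^{(h)}\cdot x_1}m+\sum_j\omega_j\eta_{j,h}+P(q)+(-1)^qZ_h,
\]
where
\[
P(q)=\frac qn(\Xi+\theta)-\frac{\mu q^2}{2n^2},\qquad\Xi=\sum_j\omega_j\xi_j,\qquad Z_h=\sum_{j:\,g_j=h}\omega_j\zeta_j .
\]
By Hoeffding's inequality, all $2G$ sums $\sum_j\omega_j\eta_{j,h}$ and $Z_h$ lie in $[-1/10,1/10]$, except with probability $4Ge^{-N/(800m)}\le1/N$. In that case $(g_1,q)$ has a higher prediction than $(h,q)$ for every $q$ and every $h\ne g_1$. The selector then returns $(g_1,\tilde q)$, where $\tilde q$ is defined as the maximizer of $P(q)+(-1)^q\lambda\zeta_1$. This maximizer is almost surely unique, because $\theta$ has a density. So up to an error of $O(1/N)$, it suffices to bound $\E[v_{g_1,\tilde q}(z_1)]$, conditioning only on $g_1,\dots,g_N$.

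\emph{The value of this selection.} The first term of $v_{g_1,\tilde q}(z_1)$ equals $1$, and the second has mean zero. The maximizer $\tilde q$ is nondecreasing in $\Xi$, and $\omega_1>0$, so $\E[\tilde q\xi_1]\ge0$. The terms involving $\theta$ and $\mu$ sum to at least $-\mu$.

For the last term, let $D=\max_{q\text{ even}}P(q)-\max_{q\text{ odd}}P(q)$, which is independent of $\zeta_1$. If $|D|<2\lambda$, then $(-1)^{\tilde q}=\zeta_1$. If $|D|>2\lambda$, then the parity of $\tilde q$ does not depend on $\zeta_1$. Thus
\[
\E[(-1)^{\tilde q}\zeta_1]=\Pr[|D|<2\lambda].
\]
Put $y=n(\Xi+\theta)/\mu$. Up to a term that does not depend on $q$, we have $P(q)=-\frac\mu{2n^2}(q-y)^2$. By Chebyshev's inequality, $|\Xi|\le\mu/2$ with probability at least $1-4\lambda/\mu^2\ge3/4$. Given such a $\Xi$, the variable $y$ is uniform on a unit interval inside $[-n,n]$. The best even and odd values of $q$ are the two integers adjacent to $y$, so
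\[
|D|=\frac\mu{n^2}\left|y-\lfloor y\rfloor-\frac12\right| .
\]
Therefore
\[
\Pr[|D|<2\lambda]\ge\frac34\min\left\{1,\frac{4\lambda n^2}\mu\right\}\ge\frac3{32}\,n^2\sqrt{\frac mN},
\]
where we used $\lambda\ge m/(4N)$ and $n^2\sqrt{m/N}\le n^2\Delta\le1$.

Altogether,
\[
12\E[\gen(\hat f)]\ge\frac3{32}\,n^2\sqrt{\frac mN}-\frac32\mu-O\left(\frac1N\right).
\]
Since $n^2\ge1/(576\Delta)$ and $\mu=8\sqrt{m/N}$, the right side is $\Omega(\Delta^{-1}\sqrt{m/N})$ once $\Delta$ is below a sufficiently small constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
An instance belongs to a uniformly random cell $(b,i)\in[(m-1)/2]\times[\kappa/2]$. Its feature vector consists of a constant $1$ followed by $(m-1)/2$ blocks of length two. Block $b$ equals $y_i=(\cos(4\pi i/\kappa),\sin(4\pi i/\kappa))$, and the other blocks are zero. The portfolio is $[\kappa/2]\times\{+,-\}$, and the $\kappa$ performances are independent uniform bits, independent of the cell. Then $x^\top\Sigma^{-1}x=m$, every conditional mean is $1/2$, and every difference has conditional variance $1/2$.

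Fix any signs $\chi_{b,i}$. In the weight vector of member $(i,\chi_{b,i})$, set block $b$ to $y_i$. Set all remaining weights to zero. On cell $(b,i)$, the member $(i,\chi_{b,i})$ has score $1$ and all other members have smaller scores. So $\mathcal F_L$ realizes every choice of signs.

Let $W_{b,i}$ be the sum of $u_{i,+}-u_{i,-}$ over the training instances in cell $(b,i)$. Choosing the better sign in each cell gives expected training performance $\frac12+\frac1{2N}\sum_{b,i}\E|W_{b,i}|$. Every selector in $\mathcal F_L$ has expected performance $1/2$ on a fresh instance. There are $n=(m-1)\kappa/4$ cells, and each $W_{b,i}$ is a sum of $N$ independent mean-zero variables in $[-1,1]$ with total variance $N/(2n)\ge1$. By Equation~\eqref{eq:fourth}, $\E[\gen(\hat f)]\ge\frac n{4N}\sqrt{N/(2n)}\ge c\sqrt{\kappa m/N}$.
\end{proof}

\section{Proofs from Section~\ref{sec:applications}}\label{app:applications}

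In both proofs, we show that a positive multiple of the vector of predictions is within $\gamma/2$ of $Q_\cS(x,\cdot)$ in every coordinate. This implies that $\hat f(z)\in\cN_\gamma(x,\cS)$.

\subsection{Linear performance models}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Recall that $\Sigma=I$. We have $|\psi_\rho|\le1$ and $\E[\psi_\rho^2]\le1/M$. The normal equations $\E[xr_\rho(z)]=0$ give $\E[\psi_\rho]=0$. Put
\[
\hat\Sigma=\frac1N\sum_jx_jx_j^\top,\qquad\Theta=\hat\Sigma-I,\qquad b_\rho=\sum_jx_jr_\rho(z_j).
\]
When $\hat\Sigma$ is invertible, the least-squares predictions do not depend on the choice of coordinates, and
\begin{equation}\label{eq:expand}
N\,e\cdot\hat w_\rho=N\,e\cdot w_\rho+B\sqrt M\sum_j\psi_\rho(x,z_j)+e^\top(\hat\Sigma^{-1}-I)b_\rho .
\end{equation}

By symmetry, we need only consider $z=z_1$ and a fresh $z$. To handle both, fix $z_1$ and the unit vector $e$ arbitrarily, leaving $z_2,\dots,z_N$ independent. With a large enough constant $C$, each estimate below fails with probability at most $(\kappa N)^{-2}$. A union bound over the estimates and over $\rho$ then leaves a failure probability of at most $N^{-1/2}$.

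The matrices $x_jx_j^\top-I$ have mean zero, norm at most $M$, and second moment of norm at most $M$. By the matrix Bernstein inequality~\cite{Tropp12} and $N\ge M\Lambda$,
\begin{equation}\label{eq:matrix}
\max_{k\le N}\Big\|\sum_{j=2}^k(x_jx_j^\top-I)\Big\|\le A:=C\sqrt{NM\Lambda}.
\end{equation}
Hence $\|\Theta\|\le C\sqrt{M\Lambda/N}\le1/2$ and $\|\hat\Sigma^{-1}\|\le2$. The summands of $b_\rho$ have norm at most $B\sqrt M$, and all but the first have mean zero. So the bounded differences inequality gives $\|b_\rho\|\le CB\sqrt{NM\Lambda}$. We have $\hat\Sigma^{-1}-I=-\Theta+\Theta\hat\Sigma^{-1}\Theta$, and
\begin{equation}\label{eq:third}
|e^\top\Theta\hat\Sigma^{-1}\Theta b_\rho|\le CB(M\Lambda)^{3/2}/\sqrt N .
\end{equation}

For the remaining term, let $\alpha_j=(x_jx_j^\top-I)e$ and $\beta_k=x_kr_\rho(z_k)$, so that $\|\alpha_j\|\le M$ and $\|\beta_k\|\le B\sqrt M$. Then $Ne^\top\Theta b_\rho=\sum_{j,k}\alpha_j\cdot\beta_k$. We split this sum into four parts.
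\begin{enumerate}
\item The terms with $j=1$ or $k=1$ sum to $\alpha_1\cdot b_\rho+\beta_1\cdot\sum_{j\ge2}\alpha_j$. By the bounds above, this is at most $CBM^{3/2}\sqrt{N\Lambda}$ in absolute value.
\item The terms with $j=k\ge2$ are independent and bounded by $BM^{3/2}$. By Hoeffding's inequality, their sum is within $CBM^{3/2}\sqrt{N\Lambda}$ of its mean. We denote this mean by $Nc_\rho(e)$. It does not depend on the sample.
\item The terms with $2\le j<k$ sum to $\sum_k\bar\alpha_k\cdot\beta_k$, where $\bar\alpha_k=\sum_{j=2}^{k-1}\alpha_j$. When Equation~\eqref{eq:matrix} holds, this equals the martingale $\sum_k\mathbf 1_{\{\|\bar\alpha_k\|\le A\}}\bar\alpha_k\cdot\beta_k$. Its increments are bounded by $AB\sqrt M$. Since $\Sigma=I$, they have conditional variance at most $A^2B^2$. Freedman's inequality~\cite{Freedman75} bounds its absolute value by $CAB(\sqrt{N\Lambda}+\sqrt M\Lambda)=O(BN\sqrt M\Lambda)$.
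\item The sum of the terms with $2\le k<j$ has the same distribution as the previous part, as we see by reversing the order of $z_2,\dots,z_N$. It obeys the same bound.
\end{enumerate}
Combining these with Equation~\eqref{eq:third},
\[
\left|e^\top(\hat\Sigma^{-1}-I)b_\rho+c_\rho(e)\right|\le CB\sqrt M\left(\Lambda+\frac{M\Lambda^{3/2}}{\sqrt N}\right).
\]
Dividing Equation~\eqref{eq:expand} by $B\sqrt M$ proves the first claim, with $a_\rho(x)=(Ne\cdot w_\rho-c_\rho(e))/(B\sqrt M)$.

If the model is well specified, we instead condition on all the feature vectors, including $x$, and assume the bound on $\|\Theta\|$ above. The last term of Equation~\eqref{eq:expand} is then a linear combination of the independent mean-zero variables $r_\rho(z_j)$. Its squared coefficients sum to $Ne^\top\Theta\hat\Sigma^{-1}\Theta e\le CM\Lambda$. By Hoeffding's inequality, the term is at most $CB\sqrt M\Lambda$ in absolute value. This proves the second claim, with $a_\rho(x)=Ne\cdot w_\rho/(B\sqrt M)$.
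\end{proof}

\subsection{Regression forest performance models}

We use the following special case of Theorem 1.1 of Ritzwoller and Syrgkanis~\cite{RS26}. Let $F:\cZ^s\to[0,1]^\kappa$ be symmetric, and let $U$ be its average over all $s$-element subsets of $N$ independent draws $z_1,\dots,z_N$ from $\cD$. Let $F_1(z')=\E[F(z',z_2,\dots,z_s)]-\E[F]$. If $s\ln(\kappa N)\le cN$, then with probability at least $1-C/(\kappa N)$,
\begin{equation}\label{eq:RS}
\Big\|U-\E[F]-\frac sN\sum_jF_1(z_j)\Big\|_\infty\le C\,\frac sN\ln^2(\kappa N).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
The function $\psi_\rho$ has mean zero and is bounded by $1$. The sum $\sum_{i\le s}\psi_\rho(x,z_i)$ is the orthogonal projection of $\bar T_\rho-\E[\bar T_\rho]$ onto sums of functions of single instances. So $s\E[\psi_\rho^2]\le\Var(\bar T_\rho)\le1$, and we may take $\nu=s$. Let $a_\rho(x)=\frac Ns\E[\bar T_\rho(x;z_1,\dots,z_s)]$, and let $\bar h_\rho(x)$ be the average of $\bar T_\rho(x;\cdot)$ over all $s$-element subsets of $\cS$.

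If $x$ is independent of $\cS$, then Equation~\eqref{eq:RS} gives
\[
\max_\rho\left|\frac Ns\bar h_\rho(x)-Q_\cS(x,\rho)\right|\le C\Lambda^2
\]
with probability at least $1-C/(\kappa N)$. If $x=x_j$, we apply this bound to the sample in which $z_j$ is replaced by a fresh instance. The replacement affects a fraction $s/N$ of the subsets, so it changes $\frac Ns\bar h_\rho(x)$ by at most $1$. It changes $Q_\cS(x,\rho)$ by at most $2$. The bound therefore holds at $x_j$ with an extra additive $3$.

Finally, given $\cS$ and $x$, the forest's prediction $h_\rho(x)$ is an average of at least $(N/s)^2$ independent variables in $[0,1]$ with mean $\bar h_\rho(x)$. By Hoeffding's inequality, $\frac Ns|h_\rho(x)-\bar h_\rho(x)|\le C\sqrt\Lambda$ for all $\rho$, except with probability $1/N$. The total failure probability is $O(1/N)$. This is at most $N^{-1/2}$, because the hypothesis $N\ge Cs\Lambda$ makes $N$ larger than any required constant.
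\end{proof}

\section{Proof of Theorem~\ref{thm:procedure}}\label{app:procedure}

\begin{proof}
Fix any finite portfolio in $[0,1]$, and use the score of Lemma~\ref{lem:linear}. The difference between $r_\rho(z')$ and $u_\rho(z')$ is a function of $x'$. So the second condition of Definition~\ref{def:disp} gives
\[
d_x(\rho,\rho')\ge\frac1{B^2}\E\left[(e\cdot x')^2\Var(u_\rho(z')-u_{\rho'}(z')\mid x')\right]\ge\frac\Delta{B^2}\min\{1,J|\rho-\rho'|\}.
\]
If $v<\Delta/B^2$, then every $\rho'$ with $d_x(\rho,\rho')\le v$ lies in an interval around $\rho$ of length at most $2vB^2/(\Delta J)$. By the first condition, the left side of Equation~\eqref{eq:weak} is at most $2vB^2/\Delta$. If $v\ge\Delta/B^2$, the same bound is trivial. The portfolio is therefore weakly $\Delta/(2B^2)$-diverse. Equation~\eqref{eq:linear} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:linear} when $N\ge CM\Lambda$, and is trivial otherwise.

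Now let $\cP$ be the grid, so that $\Lambda=O(\ln(kJN))$, and put $F(z)=\max_{\rho\in\cP}u_\rho(z)$. Let $\cP^*$ be any portfolio of size at most $k$. Each of its members is within $1/n$ of a grid point. By the first condition and a union bound,
\[
\E\Big[\max_{\rho\in\cP^*}u_\rho(z)\Big]\le\E[F(z)]+\frac{kJ}n\le\E[F(z)]+\frac1N .
\]
By the definition of $\hat\epsilon$,
\[
\E_{z\sim\cD}\left[u_{\hat f(z)}(z)\right]=\E[F(z)]-\hat\epsilon-\gen(\hat f)+\Big(\frac1N\sum_jF(z_j)-\E[F(z)]\Big).
\]
The last term has expected absolute value at most $N^{-1/2}$, and Equation~\eqref{eq:linear} bounds $\E|\gen(\hat f)|$. Markov's inequality, applied to the sum of the two absolute values, completes the proof.
\end{proof}

\end{document}
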